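# How balanced are the moves of an order Markov chain?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Every move of the order Markov chain of a finite poset reverses one incomparable pair. The balance of this pair is the share of the linear extensions that put it in its less frequent order. We show that, for any poset other than a chain, the moves of balance at most $\varepsilon$ form a fraction at most $\sqrt{8\varepsilon}$ of all moves, and that the exponent $1/2$ is best possible. The fraction of moves of balance greater than $\delta$ is bounded away from zero, uniformly over such posets, when $\delta<(5-\sqrt5)/10$, and it is not when $\delta>(5-\sqrt5)/10$. It follows that querying the pair of a random move sorts a poset with $|E|$ linear extensions in $O(\log|E|)$ expected queries.

## 1. The total capacity of unbalanced cuts in order Markov chains

Let $A$ be a poset with $n$ elements which is not a chain, and let $E=E(A)$ be its set of linear extensions. Call two extensions *neighbours* if they differ by an exchange of two consecutive entries, and let $n(e)$ be the number of neighbours of $e$. The *order Markov chain* of Karzanov and Khachiyan [KK] passes from $e$ to each neighbour with probability $1/(2n-2)$, and otherwise stays at $e$. We call an ordered pair of neighbours a *move*. The stationary distribution is uniform, so in the long run all moves are made equally often.

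Probabilities and expectations below refer to a uniform $e\in E$. We write $f(x)$ for the rank of $x$ in $e$, and $r_x=\mathbb E f(x)$ for its average rank. The notation $x\prec y$ means $f(x)<f(y)$, and $x\parallel y$ means that $x,y$ are distinct and incomparable in $A$. Put
$$\beta_{xy}=\Pr(x\prec y),\qquad \delta_{xy}=\min\{\beta_{xy},\beta_{yx}\},\qquad w_{xy}=\Pr\big(f(y)=f(x)+1\big).$$
The number $\delta_{xy}$ is the *balance* of the pair. If $x\parallel y$, then $w_{xy}=w_{yx}>0$, and $|E|w_{xy}$ is the capacity of the cut between $\{x\prec y\}$ and $\{y\prec x\}$, that is, the number of unordered pairs of neighbours which it separates. Each move crosses exactly one such cut. Let
$$b_x=\sum_{y\parallel x}w_{xy},\qquad a_x=1-b_x,\qquad W=\sum_x b_x=\mathbb E\,n(e). \tag{1.1}$$
The fraction of the moves whose pair has balance at most $\varepsilon$ is then
$$\Phi_A(\varepsilon)=\frac1W\sum_{(x,y):\ x\parallel y,\ \delta_{xy}\le\varepsilon}w_{xy}, \tag{1.2}$$
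where the sum is over ordered pairs.

In [KK] the capacities of cuts are bounded from below in order to show that the chain mixes rapidly; see [DF] and [Wi] for sharper estimates. The chain is then used to estimate average ranks, and these are used to search for a pair of good balance. We ask whether the search is needed. Are the pairs which the chain itself exchanges already well balanced?

The existence of one balanced pair has a long history. Kahn and Saks [KS] found a pair of balance at least $3/11$, and Kahn and Linial [KL] gave a shorter proof with a smaller constant. Brightwell, Felsner and Trotter [BFT] reached
$$\delta_0=\frac{5-\sqrt5}{10}=0.27639\ldots$$
This was recently improved in [ACPP], and the preprint [Ag] gives a computer-assisted proof of the conjectured value $1/3$. Aires [Ai] showed that the best balance tends to $1/2$ as the width grows. These results exhibit a pair, and give no bound on $\Phi_A(\varepsilon)$ that is uniformly less than $1$. To our knowledge the function (1.2) has not been studied before.

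**Theorem 1.** *Let $A$ be a poset of width at most $\omega$ which is not a chain, and let $0<\varepsilon\le1/2$. Then*
$$\Phi_A(\varepsilon)\le\min\{\sqrt{8\varepsilon},\ 8(\omega-1)\varepsilon\}. \tag{1.3}$$
*For every integer $\omega\ge2$ and every such $\varepsilon$, some poset of width at most $\omega$ has $\Phi_A(\varepsilon)\ge10^{-3}\min\{\sqrt\varepsilon,\ \omega\varepsilon\}$.*

**Theorem 2.** *There is an absolute constant $c>0$ such that, for every poset $A$ which is not a chain and every $0<\eta<\delta_0$,*
$$\Phi_A(\delta_0-\eta)\le1-c\,\eta^4. \tag{1.4}$$
*On the other hand, $\sup_A\Phi_A(\delta_0+\eta)=1$ for every $\eta>0$.*

Thus, for a positive fraction of the moves, the exact threshold is $\delta_0$ rather than $1/3$.

**Remark 1.** Taking $\varepsilon=\max\delta_{xy}$ in (1.3) gives a pair of balance at least $1/8$. The proof of Theorem 1 uses only counting and the Cauchy–Schwarz inequality, whereas the existence proofs in [KS], [KL] and [BFT] rest on the Alexandrov–Fenchel or Brunn–Minkowski inequality.

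**Remark 2.** The weights in (1.2) are essential. Let $A$ consist of two unrelated chains $x_1<\dots<x_m$ and $y_1<\dots<y_m$. Then $x_i\prec y_j$ exactly when at least $i$ of the first $i+j-1$ entries are $x$'s. This count has mean $(i+j-1)/2$ and variance $O(m)$. So for fixed $\varepsilon>0$, only $O(m^{3/2})$ of the $m^2$ incomparable pairs have balance above $\varepsilon$.

We start from a known fact, which goes back to [EHS] and [Si]:
$$\text{there is a random chain } C\subseteq A \text{ with } \Pr(x\in C)=a_x \text{ for all } x. \tag{1.5}$$
To see it, adjoin a least and a greatest element, and send the flow $w_{xy}$ from $x$ to $y$ whenever $x<y$. Since $w$ is symmetric on incomparable pairs, both the flow entering and the flow leaving $x\in A$ equal $1-b_x$. We obtain a unit flow in an acyclic network, and its decomposition into paths gives (1.5).

A chain cannot contain two incomparable elements, so
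$$b_x+b_y\ge1\quad\text{whenever } x\parallel y. \tag{1.6}$$

The first bound in (1.3) comes from the following inequality. Fix $\varepsilon$ and put
$$Y_x=\{y:\ y\parallel x,\ \beta_{yx}\le\varepsilon\}.$$
Let $S_y$ be the event that $y$ is immediately followed by an element $x$ with $y\in Y_x$. Write $s_y=\Pr(S_y)$, and note that $s_y\le b_y$.

**Lemma 1.** *With the sum taken over the elements $y$ having $b_y>0$,*
$$\sum_y s_y^2/b_y\le2\varepsilon W. \tag{1.7}$$

*Proof.* Let $D_y=f(y)-\max\{f(u):u<y\}$, an empty maximum being $0$. This is the lower part of the "window" of $y$ considered in [AK]. The element $y$ can be moved back by $0,1,\dots,D_y-1$ places.

For $y\parallel x$, let $V_{yx}$ be the event that $y\prec x$ and no element $u>y$ precedes $x$. In an extension from $V_{yx}$ we may move $y$ forward until it immediately precedes $x$. A resulting extension arises in this way exactly $D_y$ times. Hence
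$$\Pr(V_{yx})=\mathbb E\big[D_y;\ f(x)=f(y)+1\big]. \tag{1.8}$$

Fix $x$ and a chain $C$. The events $V_{yx}$, $y\in C\cap Y_x$, are disjoint: if $y<y'$, then $V_{y'x}$ requires $y'\prec x$, which $V_{yx}$ forbids. Each of them implies that the least element of $C\cap Y_x$ precedes $x$. Therefore
$$\sum_{y\in C\cap Y_x}\Pr(V_{yx})\le\varepsilon, \tag{1.9}$$
and the sum is empty if $x\in C$. Averaging over the random chain (1.5), we get
$$\sum_{y\in Y_x}a_y\Pr(V_{yx})\le\varepsilon\Pr(x\notin C)=\varepsilon b_x .$$
Now sum over $x$ and apply (1.8):
$$\sum_y a_y\,\mathbb E[D_y;\,S_y]\le\varepsilon W. \tag{1.10}$$

Moving $y$ back as far as possible injects $\{D_y=j\}$ into $\{D_y=1\}$. Thus $\Pr(D_y=j)\le\Pr(D_y=1)=a_y$ for all $j$, and in particular $a_y>0$. Consequently
$$\mathbb E[D_y;\,S_y]=\sum_{j\ge0}\Pr(S_y,\ D_y>j)\ge\sum_{j\ge0}(s_y-ja_y)_+\ge\frac{s_y^2}{2a_y}+\frac{s_y}2 .$$
The last step is the trapezoid rule for the convex function $t\mapsto(s_y-ta_y)_+$. Finally, $s_y\le b_y$ and $a_y+b_y=1$ imply $s_y+a_y\ge s_y/b_y$. The $y$-th term of (1.10) is therefore at least $s_y^2/(2b_y)$. ∎

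*Proof of Theorem 1.* The unordered incomparable pairs of balance at most $\varepsilon$ have total weight $W\Phi_A(\varepsilon)/2$, and each of them is counted in $\sum s_y$. By (1.7) and the Cauchy–Schwarz inequality,
$$\tfrac12W\Phi_A(\varepsilon)\le\sum_y s_y\le\Big(\sum_y s_y^2/b_y\Big)^{1/2}\Big(\sum_y b_y\Big)^{1/2}\le\sqrt{2\varepsilon}\,W .$$

For the second bound, partition $A$ into at most $\omega$ chains by Dilworth's theorem. Since $w_{yx}\le\Pr(V_{yx})$, inequality (1.9) and its dual show that the pairs of balance at most $\varepsilon$ containing a given $x$ have weight at most $2(\omega-1)\varepsilon$. By (1.6), every incomparable pair contains an element with $b_x\ge1/2$, and there are at most $2W$ such elements. Hence $W\Phi_A(\varepsilon)/2\le4(\omega-1)\varepsilon W$, and (1.3) is proved.

To construct the example, put
$$N=\big\lceil\sqrt{32/\varepsilon}\,\big\rceil,\qquad m=\min\{\lfloor\omega/2\rfloor,\lfloor N/4\rfloor\},\qquad L=N-m,\qquad\theta=m/N\le1/4 .$$
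Let $A$ be generated by a chain $c_1<\dots<c_{2L}$, elements $x_1,\dots,x_m<c_{L+1}$, and elements $y_1,\dots,y_m>c_L$. Its width is $2m\le\omega$.

Let $A_0$ be obtained by adding all the relations $x_i<y_j$, and denote its probabilities and expectations by a subscript $0$. Let $I$ and $J$ be the numbers of $x$'s and of $y$'s lying between $c_L$ and $c_{L+1}$. Since $A_0$ is an ordinal sum, $I$ and $J$ are independent and identically distributed in $A_0$, with
$$\Pr\nolimits_0(I\ge1)=\theta,\qquad\Pr\nolimits_0(I\ge j)\le\theta^j .$$

Each extension of $A_0$ gives $\binom{I+J}I\le2^{I+J}$ extensions of $A$ by shuffling these two groups, and every extension of $A$ arises once. So $1\le|E(A)|/|E(A_0)|\le(\mathbb E_02^I)^2\le4$. A random shuffle has on average $IJ/2$ pairs with $y_j\prec x_i$. By symmetry, for all $i,j$,
$$\beta_{y_jx_i}\le\frac{(\mathbb E_0\,I2^I)^2}{2m^2}\le\frac{(8\theta)^2}{2m^2}=\frac{32}{N^2}\le\varepsilon .$$

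In an extension of $A_0$ with $I,J\ge1$, exchange the last $x$ with the first $y$. This injection shows that $\sum_{i,j}w_{y_jx_i}\ge\theta^2/4$. Also $W\le4m$, because every move involves an $x$ or a $y$. Hence $\Phi_A(\varepsilon)\ge m/(8N^2)$. It remains to substitute $m\ge\min\{\omega/3,N/7\}$ and $N^2\le41/\varepsilon$. ∎

**Remark 3.** We have $\sum_{y\parallel x}w_{xy}\le1$ for each $x$. So a maximal family of disjoint pairs of balance greater than $\varepsilon$ has at least $(1-\Phi_A(\varepsilon))W/4$ members. By Theorem 2, there are always $\Omega(W)$ disjoint pairs of balance greater than $3/11$.

## 2. Perturbed average ranks and the threshold $(5-\sqrt5)/10$

The argument of [BFT] sorts the elements by average rank and finds a balanced pair in one consecutive triple. Counting such triples does not suffice for (1.4), because a balanced pair may have very small capacity. We shall sort by a slightly randomized rank instead. A balanced pair then comes close together only with probability $O(w_{xy})$.

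We first collect the facts about pairs and triples that are needed. For $x\parallel y$ put
$$Z=f(y)-f(x),\quad p_k=\Pr(Z=k),\quad\mu=r_y-r_x,\quad\delta=\Pr(Z<0),\quad w=w_{xy},\quad t=w/\delta\in(0,1].$$
Kahn and Saks [KS, Section 2] proved that each of the sequences $p_1,p_2,\dots$ and $p_{-1},p_{-2},\dots$ is log-concave and has no internal zeros, and that
$$p_1=p_{-1}=w,\qquad p_2+p_{-2}\le2w,\qquad p_2\le p_1+p_3. \tag{2.1}$$
For distinct $x,y,z$, let $p(i,j)=\Pr\big(f(y)-f(x)=i,\ f(z)-f(y)=j\big)$. We shall use the cross-product inequality [BFT, Theorem 3.2]:
$$p(1,1)\,p(2,2)\le p(1,2)\,p(2,1). \tag{2.2}$$

Log-concavity gives $p_jp_{k+1-j}\ge p_1p_k$ for $1\le j\le k$. Hence $p_1+\dots+p_k\ge k\sqrt{wp_k}$, and the same holds on the negative side. Thus
$$p_k\le\frac1{wk^2},\qquad p_{-k}\le\frac{\delta^2}{wk^2}=\frac w{(tk)^2}\qquad(k\ge1). \tag{2.3}$$

The next estimates follow the method of [KS]; the forms (2.5)–(2.7) can also be found in [Ag, Section 2.1]. By log-concavity, $p_{-k}\ge t\Pr(Z\le-k)$ for all $k\ge1$. This gives $\Pr(Z\le-k)\le\delta(1-t)^{k-1}$, whence $\mathbb E(-Z)_+\le\delta/t$. It also gives $p_{-2}\ge w(1-t)$, so $p_2\le w(1+t)$ by (2.1). Therefore
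$$p_k\le w(1+t)^{k-1}\quad(k\ge1),\qquad\Pr(Z\le k)\le\delta(1+t)^k\quad(k\ge0). \tag{2.4}$$
Since $\mu\ge\sum_{k\ge0}\Pr(Z>k)-\delta/t$, we obtain
$$\mu\ge j-\delta(1+t)^j/t\qquad(j=1,2,\dots), \tag{2.5}$$
$$\mu\ge\int_0^\infty(1-\delta e^{ts})_+\,ds-\frac\delta t=\frac{\ln(1/\delta)-1}t. \tag{2.6}$$
By (2.1) we have $p_2\le(1-\delta)/2$. Together with $\mathbb EZ_+\ge3(1-\delta)-2p_1-p_2$, this yields
$$\mu\ge\tfrac52-\delta\big(\tfrac52+2t+\tfrac1t\big). \tag{2.7}$$

Suppose that $\delta\le0.2764$. The coefficients of $-\delta$ in (2.5) and (2.7) are convex in $t$, so the middle three rows of the following table are checked at the endpoints.

| range of $t$ | inequality used | lower bound on $\mu$ |
|---|---|---|
| $(0,1/4]$ | (2.6) | $1.1$ |
| $[1/4,1/2]$ | (2.5), $j=4$ | $1.1$ |
| $[1/2,5/8]$ | (2.5), $j=3$ | $1.1$ |
| $[5/8,4/5]$ | (2.7) | $1.0212$ |
| $[4/5,1]$ | (2.7) | $0.9798$ |

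In the last row, (2.7) also gives $\mu+w\ge\frac52-4.55\,\delta>1.2$. Altogether, $\delta\le0.2764$ implies
$$\mu\ge\frac1{4t},\qquad\mu\ge0.9798,\qquad\mu+w\ge1.02,\qquad\text{and}\quad\mu\ge1.0212\ \text{ if } t\le4/5. \tag{2.8}$$
In particular, the more frequent order of a pair of balance at most $\delta_0$ is the order of its average ranks.

For a comparable pair $x<y$ we have $r_y-r_x\ge2-w_{xy}$ and $w_{xy}\le\min\{a_x,a_y\}$. Hence
$$r_y-r_x\ge1+\max\{b_x,b_y\}. \tag{2.9}$$

The main step of [BFT] gives the following lemma with the conclusion $r_z-r_x>2$. We need a uniform margin, so we include a proof, which follows their division into cases. A refinement in another direction is given in [ACPP].

**Lemma 2.** *Let $0<\eta<\delta_0$ and $\gamma=\eta/300$. Suppose that three distinct elements with $r_x\le r_y\le r_z$ do not form a chain, and that each incomparable pair among them has balance at most $\delta_0-\eta$. Then $r_z-r_x\ge2+\gamma$.*

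*Proof.* Note that $\gamma<0.001$.

*Case 1: $x<y$ or $y<z$.* By duality assume $x<y$, so that $y\parallel z$. By (2.9) and (2.8),
$$r_z-r_x\ge1+w_{yz}+(r_z-r_y)\ge2.02 .$$

*Case 2: the three elements are pairwise incomparable.* If $t\le4/5$ for one of the pairs $(x,y)$, $(y,z)$, then (2.8) gives $r_z-r_x\ge2.001$. Otherwise, since $\Pr(Z\le-2)=\delta(1-t)$ for each pair, the event
$$B=\{f(y)-f(x)\le-2\}\cup\{f(z)-f(y)\le-2\}$$
has probability at most $0.4\cdot0.2764<1/9$.

Now let $\delta,w,t,\mu$ refer to $(x,z)$. If $z\prec x$, then either $B$ occurs or $z,y,x$ are consecutive in this order. In the latter case $f(z)-f(x)=-2$, so $w\le\Pr(B)<1/9$. The consecutive blocks $zyx$, $yzx$ and $zxy$ are equally likely, and the last two both contribute to $w$. Hence $\delta\le\Pr(B)+w/2<1/6$.

If $t\le1/4$, then $\mu>3$ by (2.6). For larger $t$ we apply (2.5) with $j=4$. We use $\delta<1/6$ on $[1/4,2/3]$, and $\delta<1/(9t)$ on $[2/3,1]$. In both ranges $\delta(1+t)^4/t\le625/324$, so $\mu>2.07$.

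*Case 3: $x<z$, $x\parallel y$ and $y\parallel z$.* Let $M=\Pr(x\prec y\prec z)$. The events $y\prec x$ and $z\prec y$ are disjoint, so
$$S:=1-M=\delta_{xy}+\delta_{yz}\le2(\delta_0-\eta).$$
Put
$$u=p(1,1),\qquad v=p(1,2)+p(2,1),\qquad s=p(2,2),\qquad h=p(2,3)+p(3,2),$$
$$g=p(1,3)+p(3,1)+p(1,4)+p(4,1),\qquad R=\sum_{i,j\ge1,\ i+j\ge6}p(i,j).$$
Then $M=u+v+s+g+h+R$.

An element standing between $x$ and $y$ is incomparable with at least one of them. If it is the only element between them, it can be exchanged with $x$ or, failing that, with $y$. Hence $p(2,3)\le p(1,3)+p(1,4)$. Adding the dual inequality, we get $h\le g$.

Let $\nu_j$ be the probability that $f(z)-f(x)=j$ and $y$ is not between $x$ and $z$. Exchanging $y$ with an adjacent $x$ or $z$ shows that $\nu_j\ge p(1,j)+p(j,1)$. In particular,
$$\nu_1\ge2u,\qquad S\ge\nu_1+v+g .$$
Put $\sigma=(r_z-r_x-2)_+$ and $K=\nu_1+\sigma$. Expanding $\mathbb E[f(z)-f(x)-2]$ and using the bounds on $\nu_3$ and $\nu_4$, we find
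$$K\ge v+2s+3g+3h+4R. \tag{2.10}$$

Let $\rho=(1+\sqrt5)/4$ and $\kappa=\rho-3/4>0$. Eliminate $R$ from $M$ by (2.10), and use $h\le g$. This gives $M\le K/4+u+3v/4+s/2+g/2$, and therefore
$$M-\rho S\le K/4-\rho\nu_1+(u+s/2-\kappa v). \tag{2.11}$$

We claim that
$$u+s/2-\kappa v\le(\sqrt5/4)K. \tag{2.12}$$
If $u=0$, this follows from $K\ge2s$. Otherwise let $\tau=\sqrt{s/u}$. By (2.2), $v\ge2u\tau$. Since $K\ge2u$ and $K\ge v+2s$, we have $K\ge2u\max\{1,\tau+\tau^2\}$. So it suffices to show that
$$1+\tau^2/2-2\kappa\tau\le(\sqrt5/2)\max\{1,\tau+\tau^2\}.$$
Equality holds at $\tau_0=(\sqrt5-1)/2$, where $\tau_0+\tau_0^2=1$. On $[0,\tau_0]$ the inequality follows from the convexity of the left side. Beyond $\tau_0$ the right side has the larger derivative. This proves (2.12).

As $1/4+\sqrt5/4=\rho$, inequalities (2.11) and (2.12) give $M-\rho S\le\rho\sigma$. On the other hand $2(1+\rho)\delta_0=1$, so
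$$M-\rho S=1-(1+\rho)S\ge2(1+\rho)\eta .$$
Thus $\sigma\ge4\eta>\gamma$. ∎

*Proof of Theorem 2.* Since $\Phi_A$ is nondecreasing, it is enough to prove (1.4) for $\eta\le1/40$. Then $\delta_0-\eta>1/4$. Place a chain of two new elements above $A$, which changes neither $W$ nor $\Phi_A$, and let $n$ denote the new number of elements. Put $\gamma=\eta/300$ and $\lambda=\gamma^3/400000$. For a uniform $e\in E$, define the *perturbed ranks*
$$\psi(x)=(1-\lambda)r_x+\lambda f(x). \tag{2.13}$$

List the elements as $x_1,\dots,x_n$ in nondecreasing order of $\psi$. The two new elements come last, with perturbed ranks $n-1$ and $n$. Any two elements have perturbed ranks of sum at least $3$. Hence
$$\sum_{i=1}^{n-2}\big(\psi(x_{i+2})-\psi(x_i)-2\big)\le0. \tag{2.14}$$

Call an incomparable pair $\{x,y\}$ *exceptional* for $e$ if $|\psi(y)-\psi(x)|\le3$ and one of the following holds:

(a) $\delta_{xy}>\delta_0-\eta$;

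(b) $\delta_{xy}\le\delta_0-\eta$ and, with the pair labelled so that $r_x<r_y$, we have $\lambda\big(f(y)-f(x)\big)\le-\gamma/4$.

We claim that if the triple $x_i,x_{i+1},x_{i+2}$ contains no exceptional pair, then
$$\psi(x_{i+2})-\psi(x_i)-2\ge\tfrac\gamma2\,b_{x_i}. \tag{2.15}$$
This is clear if $\psi(x_{i+2})-\psi(x_i)>3$. If the triple is a chain, (2.9) shows that the left side is at least $(1-\lambda)b_{x_i}$.

In the remaining case, all incomparable pairs of the triple have balance at most $\delta_0-\eta$. Every pair of the triple, labelled so that $r_x<r_y$, satisfies
$$\psi(y)-\psi(x)\ge(1-\lambda)(r_y-r_x)-\gamma/4>0 ,$$
where the last inequality comes from (2.8) or (2.9). So the triple is listed in the order of its average ranks. By Lemma 2,
$$\psi(x_{i+2})-\psi(x_i)\ge(1-\lambda)(2+\gamma)-\gamma/4\ge2+\gamma/2 .$$
This proves the claim.

For any other triple, (2.15) fails by at most $3$. A pair belongs to at most two consecutive triples, and $\sum_{i\le n-2}b_{x_i}=W$. It follows from (2.14) that
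$$\text{every } e\in E \text{ has at least } \gamma W/12 \text{ exceptional pairs.} \tag{2.16}$$

Next we estimate the probability that a given pair is exceptional. The condition $|\psi(y)-\psi(x)|\le3$ confines $Z=f(y)-f(x)$ to a fixed set of at most $7/\lambda$ integers.

For a pair of type (a) we have $t\le4w$. Thus $p_k\le e^4w$ for $1\le k\le1/w$ by (2.4), and $p_k\le w$ for $k\ge1/w$ by (2.3). The same bounds hold for $p_{-k}$, by interchanging $x$ and $y$. Since $e^4<55$, the pair is exceptional with probability at most $385\,w/\lambda$.

For a pair of type (b), an exceptional value $Z=-k$ satisfies both $\lambda k\ge\gamma/4$ and $\lambda k\ge(1-\lambda)\mu-3$. The first inequality for $\mu\le4$, and the second for $\mu>4$, give $\lambda k\ge\gamma\mu/16$. By (2.8), $tk\ge\gamma/(64\lambda)$. So (2.3) yields $p_{-k}\le(64\lambda/\gamma)^2w$.

The unordered incomparable pairs have total weight $W/2$. Hence the expected number of exceptional pairs of type (b) is at most
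$$\frac7\lambda\Big(\frac{64\lambda}\gamma\Big)^2\frac W2=\frac{14336\,\lambda W}{\gamma^2}\le\frac{\gamma W}{24}.$$
Taking expectations in (2.16), we conclude that
$$\frac{385}\lambda\cdot\frac W2\,\big(1-\Phi_A(\delta_0-\eta)\big)\ge\frac{\gamma W}{24}.$$
Since $\lambda\gamma$ is a constant multiple of $\eta^4$, this is (1.4).

For the last assertion take the poset on $\{1,\dots,n\}$ in which $i$ is below $j$ exactly when $j-i\ge2$. It is a finite piece of the extremal infinite poset in [BFT]. Its extensions arise from $1,2,\dots,n$ by disjoint exchanges of consecutive entries. In terms of the Fibonacci numbers $F_1=F_2=1$, $F_3=2,\dots$, this gives
$$w_{i,i+1}=\delta_{i,i+1}=F_iF_{n-i}/F_{n+1},$$
which tends to $\delta_0$ as $\min\{i,n-i\}\to\infty$. For fixed $\eta>0$, only boundedly many incomparable pairs have balance above $\delta_0+\eta$, while $W$ grows linearly in $n$. Hence $\Phi_A(\delta_0+\eta)\to1$. ∎

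## 3. An application to sorting under partial information

Suppose that an oracle answers comparisons consistently with some linear extension of $A$, which we have to identify. Its answers may be chosen adaptively. At least $\log_2|E|$ queries are needed in the worst case. The procedures of [KK] estimate the numbers $\beta_{xy}$ or $r_x$ before each query. The following algorithm, *QueryMove*, estimates nothing.

```
Input A;
while A is not a chain do:
  begin
    draw a random linear extension e of A;
    choose uniformly a pair of consecutive entries of e
      that are incomparable in A;
    query this pair and replace A by the poset
      generated by A and the answer
  end;
Output A
```

**Theorem 3.** *Suppose that each extension drawn by QueryMove is, given the past, within total variation distance $1/100$ of the uniform distribution. Then, for any poset $A$ and any oracle, the expected number of queries is at most $200\ln|E(A)|$. If each query is instead the pair of an exactly uniform move of the current order Markov chain, the bound is $24\ln|E(A)|$.*

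*Proof.* By (1.3), the mean balance of a uniform move is
$$\int_0^{1/2}\big(1-\Phi_A(\varepsilon)\big)\,d\varepsilon\ge\int_0^{1/8}\big(1-\sqrt{8\varepsilon}\big)\,d\varepsilon=\frac1{24}.$$

By (1.6), every move involves one of the at most $2W$ elements with $b_x\ge1/2$. Hence $n(e)\le4W$ for every $e$. If $e$ is uniform, QueryMove therefore selects each move with at least a quarter of its uniform probability, and the mean balance of the query is at least $1/96$. An error of $1/100$ in total variation lowers this mean by at most $1/200$, which leaves more than $1/200$.

Whatever the answer, a query of balance $\delta$ decreases $\ln|E|$ by at least $-\ln(1-\delta)\ge\delta$. There are at most $\binom n2$ queries, and the total decrease is $\ln|E(A)|$. Summing the conditional expectations of the decreases gives both bounds. ∎

By [Wi], one run of $O(n^3\log n)$ steps of the order Markov chain supplies each required extension. Polynomial algorithms making $O(\log|E|)$ queries have been known since [KK] and [KKi], with better constants than ours. What Theorem 3 adds is that this order of magnitude is reached without any search for a balanced pair.

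We do not know the best constant in the first bound of (1.3), or the best power of $\eta$ in (1.4).
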